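# A Short Convergence Proof for the Penalty Function Method in State-Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of Xing's convergence theorem for the quadratic penalty function method. The data are continuous, the dynamics and cost are affine in the control, the drift is bounded, the control set is compact and convex, and an admissible process is assumed to exist. The theorem says that, as the penalty factor tends to infinity, a subsequence of the penalized optimal controls converges weakly to a constrained optimal control. We extract one weakly convergent subsequence and pass to the limit in one inequality. That inequality yields the state equation, the control constraint, the state constraints and optimality together. The same device proves Xing's existence theorem for the penalized problems, provided the end conditions can be met. Two examples are worked out exactly.

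**Key words:** Optimal control, state constraints, penalty function, weak convergence

**AMS classification index:** 49J15, 49J45

## 1. Introduction

A penalty function replaces a constraint by a charge for violating it, and one hopes to recover a constrained minimum by raising the charge. The idea goes back to Courant (cf. [5]), and Okamura and Russell applied it to optimal control (cf. [10, 11]). Xing proved subsequential weak convergence of the penalized optimal controls for control-affine problems with bounded drift, a compact convex control set and time-dependent state constraints (cf. [12, Theorem 2.1]). That theorem is the subject of this paper.

The proof in [12] extracts a weak limit of the controls and then treats five matters in turn:

1. The limit control lies in the control set, by a representation of that set through countably many half-spaces.
2. The states converge along a further subsequence, by the Arzelà-Ascoli theorem.
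3. The state equation holds, by a limit in its integral form.
4. The state constraints hold, by contradiction.
5. The limit is optimal, by a limit in the cost.

Arguments used in related problems shorten some of these steps but keep them separate. For the first, one can quote the theorem that closed convex sets are weakly closed (cf. [3, Appendix C]). For the fourth, one can bound the penalty term by a constant divided by the penalty factor (cf. [7, Section 5.2]). For smooth data, the second and third can be packaged as a continuity property of the control-to-state map (cf. [9, Proposition 2]). In the setting of [12] that map need not be single valued.

Our proof replaces the five steps by a single passage to the limit. We take a weak limit of the velocities and controls together, and use the amounts by which this limit violates the state equation and the control constraint as multipliers. The resulting functional is nonpositive along the sequence, while at the limit it is a sum of squares. It can therefore be added to the penalty term at no cost. We do not use the Arzelà-Ascoli theorem, the weak closedness of convex sets, or an estimate on the decay of the penalty term.

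The ingredients are classical, and our contribution is their combination. The compactness of control-affine systems goes back at least to Lee and Markus (cf. [8]). Recovering pointwise convergence of arcs from weak convergence of their derivatives is familiar from proofs of Tonelli's existence theorem (cf. [4]). The nearest-point inequality is the usual Hilbert space means of showing that closed convex sets are weakly closed (cf. [2]). Freezing the penalty factor before taking the limit is the standard treatment of increasing sequences of functionals (cf. [6]). The squared residual of the state equation is the penalty in Balakrishnan's epsilon technique (cf. [1]), although here it serves only in the proof.

Section 2 proves the convergence theorem and then the existence theorem. Section 3 contains the examples.

## 2. Theoretical Results

Let $I=[t_0,t_1]$, with $t_0<t_1$ fixed. All integrals without limits are over $I$, and $\|\cdot\|$ is the $L^2$ norm. The problem is to minimize

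$$J(x,u)=\int [f_0(x,t)+C(t)u]\,dt \tag{2.1}$$

subject to

$$\dot x=f(x,t)+B(t)u,\qquad u(t)\in U\qquad\text{for almost all } t, \tag{2.2}$$

$$x(t_0)=x_I,\qquad x(t_1)=x_T, \tag{2.3}$$

$$g_i(x(t),t)\ge 0,\qquad t\in I,\quad i=1,\dots,m. \tag{2.4}$$

As in [12], the set $U\subset R^r$ is compact and convex, the functions $f_0,f,g_i$ are continuous on $R^n\times I$, the drift $f$ is bounded, and the matrix $B$ and row vector $C$ are continuous on $I$.

A *process* is a pair $(x,u)$, with $x$ absolutely continuous and $u$ measurable, that satisfies (2.2) and (2.3). It is *admissible* if it also satisfies (2.4). We work with pairs because continuity of $f$ does not make the response to a control unique. For $v\geq 0$, the penalized problem is to minimize, over all processes,

$$P_v(x,u)=J(x,u)+vQ(x),\qquad Q(x)=\sum_{i=1}^m\int \big(\min\{g_i(x,t),0\}\big)^2\,dt. \tag{2.5}$$

We have $Q\ge 0$, and by continuity $Q(x)=0$ exactly when (2.4) holds.

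Besides elementary Lebesgue integration, the convergence proof quotes one result, which [12] also quotes: *every bounded sequence in a Hilbert space has a weakly convergent subsequence* (cf. [2, Chapter 2]).

We also use a point $\pi(a)$ of $U$ nearest to $a\in R^r$. For $w\in U$, the function $|a-\pi(a)-\theta(w-\pi(a))|^2$ of $\theta\in[0,1]$ is least at $\theta=0$. Hence

$$(a-\pi(a))\cdot(w-\pi(a))\le 0,\qquad w\in U. \tag{2.6}$$

Adding (2.6) for $(a,\pi(b))$ and for $(b,\pi(a))$ gives $|\pi(a)-\pi(b)|^2\le(a-b)\cdot(\pi(a)-\pi(b))$. So $\pi$ is continuous.

**Theorem 2.1:** *Under the assumptions above, suppose that an admissible process exists. Let $v_k>0$ with $v_k\to\infty$, and let the process $(x^k,u^k)$ minimize $P_{v_k}$. Then, along a subsequence, $u^k\to\bar u$ weakly in $L^2$ and $x^k\to\bar x$ pointwise, where $(\bar x,\bar u)$ is an optimal solution of (2.1) - (2.4).*

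**Proof:** Let $J^*<\infty$ be the infimum of $J$ over the admissible processes. Since $Q$ vanishes on them, $P_{v_k}(x^k,u^k)\le J^*$.

Because $f$, $B$ and $U$ are bounded, the functions $u^k$, $\dot x^k$ and $x^k$ are uniformly bounded. Pass to a subsequence along which $(\dot x^k,u^k)$ converges weakly in $L^2$ to some $(y,\bar u)$. Then, for every $t\in I$,

$$x^k(t)=x_I+\int_{t_0}^t\dot x^k\,d\tau\ \longrightarrow\ x_I+\int_{t_0}^t y\,d\tau=:\bar x(t).$$

In particular, $\bar x$ satisfies (2.3). Define the $L^2$ functions

$$e=\dot{\bar x}-f(\bar x,t)-B\bar u,\qquad d=\bar u-\pi(\bar u),$$

and, keeping them fixed, put

$$R(x,u)=\int\Big[e\cdot\big(\dot x-f(x,t)-Bu\big)+d\cdot\big(u-\pi(\bar u)\big)\Big]dt.$$

By (2.2) and (2.6), $R\le0$ on every process. On the other hand, $R(\bar x,\bar u)=\|e\|^2+\|d\|^2$.

Fix $s\ge0$. As soon as $v_k\ge s$,

$$J(x^k,u^k)+s\big[Q(x^k)+R(x^k,u^k)\big]\le P_{v_k}(x^k,u^k)\le J^*. \tag{2.7}$$

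Let $k\to\infty$. On the left, the terms containing $\dot x^k$ or $u^k$ are inner products with fixed $L^2$ functions, so they converge by weak convergence. Every other term integrates a fixed $L^2$ function against a continuous function of $(x^k(t),t)$, so it converges by dominated convergence. Therefore

$$J(\bar x,\bar u)+s\big[Q(\bar x)+\|e\|^2+\|d\|^2\big]\le J^*\qquad\text{for all } s\ge0. \tag{2.8}$$

Letting $s\to\infty$ forces $Q(\bar x)=0$, $e=0$ and $d=0$. These are the state constraints, the state equation and the control constraint, so $(\bar x,\bar u)$ is admissible. Taking $s=0$ shows that it is optimal. ∎

This is Theorem 2.1 of [12], with the existence of a constrained optimum obtained as a conclusion instead of being assumed. Replacing $\bar u$ by $\pi(\bar u)$ changes it only on a null set, so we may take $\bar u(t)\in U$ for every $t$. The convergence of the states is uniform, since they have a common Lipschitz constant.

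The optimal values also converge. Along the subsequence, $J(x^k,u^k)\to J^*$ and $J(x^k,u^k)\le P_{v_k}(x^k,u^k)\le J^*$. The theorem applies to every subsequence of the original sequence, so for the whole sequence

$$P_{v_k}(x^k,u^k)\to J^*,\qquad v_kQ(x^k)\to0. \tag{2.9}$$

Formula (2.18) of [12] uses convergence of the penalized values and attributes it to the convergence of the controls and states. That step needs an additional argument, because $v_k$ is unbounded. Our proof does not rely on it, and (2.9) supplies it afterwards.

Continuity of $C$ is implicit in [12], and Theorem 2.1 remains true if $C$ is merely integrable. In that case, first let $k\to\infty$ in $R(x^k,u^k)\le 0$ to get $e=d=0$. Since $u^k$ and $\bar u$ then take values in $U$, approximating $C$ in $L^1$ by bounded functions gives $\int Cu^k\,dt\to\int C\bar u\,dt$. The rest of the proof is unchanged.

We turn to the existence of the penalized minimizers, allowing a more general cost and drift.

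**Theorem 2.2:** *Keep the assumptions on $U$, $B$ and $g_i$. Let $f$ be continuous with $|f(x,t)|\le c(1+|x|)$, and replace (2.1) by*

$$J(x,u)=\int L(x,u,t)\,dt,$$

*where $L$ and $\nabla_uL$ are continuous and $L$ is convex in $u$. If at least one process exists, then $P_v$ attains its minimum over the processes for every $v\ge 0$.*

**Proof:** By Gronwall's inequality, the states of all processes are uniformly bounded, and hence so are their derivatives. Take a minimizing sequence $(x^k,u^k)$, and construct a subsequence, the pair $(\bar x,\bar u)$ and the functional $R$ as in the preceding proof. Then

$$0\ge R(x^k,u^k)\to\|e\|^2+\|d\|^2,$$

so $(\bar x,\bar u)$ is a process. Put $G_k=\nabla_uL(x^k,\bar u,t)$ and $G=\nabla_uL(\bar x,\bar u,t)$. Convexity gives

$$P_v(x^k,u^k)\ge P_v(x^k,\bar u)+\int G\cdot(u^k-\bar u)\,dt-\|G_k-G\|\,\|u^k-\bar u\|.$$

By dominated convergence, $P_v(x^k,\bar u)\to P_v(\bar x,\bar u)$ and $\|G_k-G\|\to0$. The integral tends to zero by weak convergence, and $\|u^k-\bar u\|$ is bounded. Thus $P_v(\bar x,\bar u)$ is at most the infimum of $P_v$ over the processes. ∎

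Theorem 2.2 of [12] is the case in which $f=A(t)x$ and $g_i=D_i(t)x$, with continuous coefficients, and $L$ is continuously differentiable and convex in $(x,u)$. The existence of a process is tacit there and is plainly necessary. Taking $L=f_0+Cu$ instead shows that, for continuous data, the minimizers assumed in Theorem 2.1 always exist.

## 3. Two Worked Examples

In the first example no penalized minimizer is admissible, so the passage to the limit is essential.

**Example 3.1:** Minimize $\int_0^3x\,dt$ subject to

$$\dot x=u,\qquad |u|\le1,\qquad x(0)=x(3)=1,\qquad x\ge0.$$

Every process satisfies $x(t)\ge\max\{1-t,\,t-2\}$. Let $v\ge1$. The penalized integrand $x+v(\min\{x,0\})^2$ decreases strictly up to $x=-1/(2v)$ and increases strictly thereafter. The unique minimizing state and the minimum value are therefore

$$x^v(t)=\max\Big\{1-t,\ t-2,\ -\frac1{2v}\Big\},\qquad \min P_v=1-\frac1{4v}+\frac1{12v^2}.$$

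Each $x^v$ violates the state constraint. As $v\to\infty$, these states converge to the constrained optimum $\max\{1-t,\,t-2,\,0\}$, and the values converge to $J^*=1$.

The second example shows that Theorem 2.1 cannot give strong convergence in general, and that convexity of $U$ cannot be dropped.

**Example 3.2:** Take $I=[0,1]$, $n=r=m=1$, $x_I=x_T=0$ and $g_1=1$, and let $f_0,f,B,C$ vanish. Every control with values in $U$ is then optimal for every penalty factor. Let $u^k(t)=1$ where $\sin 2\pi kt\ge0$, and $u^k(t)=-1$ elsewhere. The primitives $\int_0^t u^k\,d\tau$ tend uniformly to zero and step functions are dense in $L^2$, so $u^k\to0$ weakly.

For $U=[-1,1]$ the limit is optimal, but no subsequence converges strongly, since $\|u^k\|=1$. For $U=\{-1,1\}$ the limit violates the control constraint.

## 4. Concluding Remarks

The proof of Theorem 2.1 rests on inequality (2.7), which holds along the sequence for each fixed $s$ and survives the weak limit. Its limiting form (2.8) expresses admissibility when $s\to\infty$ and optimality when $s=0$. Exact minimization is not needed: if $(x^k,u^k)$ minimizes $P_{v_k}$ to within $\varepsilon_k\to0$, one adds $\varepsilon_k$ to the last member of (2.7) and reaches (2.8) again. The argument uses the affine dependence of the dynamics on the control, and it gives no rate of convergence.
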